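# Discounted Competitive Programs That Need No Capital Gains Are Optimal: Decentralization in Bounded, Productive Multisector Models

Claude

*Autonomous unpublished manuscript*

An infinite-horizon competitive program need not be optimal, and the transversality condition that closes the gap cannot be checked at any finite date. We ask whether a producer who knows only the technology and a consumer who knows only the utility function can do its work by inspecting competitive prices and quantities. We consider stationary convex $n$-good economies with bounded, productive technologies and, in the undiscounted case, a turnpike property. On this class the answer is yes if and only if the future is discounted or $n=1$. With discounting, one participation condition per period suffices: each generation must be willing to buy and operate the capital stock even if it expects no capital gains. Without discounting, comparisons between distant dates suffice on the subclass in which the initial stock can eventually be expanded. For $n\ge4$, no date-independent rules of bounded memory work even on that subclass.

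*Keywords:* competitive programs, transversality condition, capital gains, informational decentralization.

*JEL classification:* C61, D90, O41.

## 1 Introduction

In a finite economy, maximization of utility and profit at common prices guarantees an optimal allocation. Malinvaud (1953) showed that this guarantee is lost when there is no last date, because a competitive program may overaccumulate capital forever. In growth models of the Ramsey type it is restored by a transversality condition on the asymptotic behavior of prices (Gale, 1967; Weitzman, 1973; McKenzie, 1986). Koopmans (1957) observed that no particular decision maker is responsible for such a condition. The question is whether it can be replaced by something that agents can verify in finite time, from what they themselves know.

There are two positive answers in the literature. Brock and Majumdar (1988) and Dasgupta and Mitra (1988) compare the program, in every period, with a stationary optimal program and its prices. This works for broad classes of technologies, but someone must first compute the stationary optimum, which depends on both technology and preferences. Dasgupta and Mitra (1999a) point out this drawback, and also that the comparison corresponds to no individual incentive. They show that in the simple Leontief model no additional condition is needed at all. Dasgupta and Mitra (1999b) extend this to technologies with a reachability property. That conclusion cannot hold in general, since it fails in the one-sector neoclassical model.

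The principal result of this paper determines when the outside information can be dispensed with in the general stationary convex model, with bounded and productive technology. A producer who knows the technology and a consumer who knows the utility function each watch the competitive prices and quantities, and either may object at a finite date. We show that their rules can be designed to single out the optimal programs *if and only if utilities are discounted or there is only one good* (Theorem 3). In the undiscounted case we assume throughout the turnpike property under which the usual price characterization holds.

With discounting, the rule is explicit. Let $c(t)$ be consumption, $y(t)$ the stock, $q(t)$ the current-value prices and $\delta$ the discount factor. The transversality condition is equivalent to

$$u(c(t))+\delta q(t)y(t+1)-q(t)y(t)\ \ge\ u(0)\qquad\text{for all }t$$

(Theorem 1). Tomorrow's stock is valued here at *today's* prices. The inequality is a participation constraint for a generation that expects no capital gains. It involves no stationary program, no value function and no knowledge of the technology. A single check at date $T$ bounds the welfare loss by an amount exponentially small in $T$ (Theorem 2).

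Without discounting, we construct a nonoptimal competitive program with two goods to which neither agent can ever object. Each of its finite histories is also an optimal history for the same technology with other preferences, and for the same preferences with another technology. The impossibility theorems of Hurwicz and Majumdar (1988) and Hurwicz and Weinberger (1990) concern mechanisms that must fix current decisions without knowledge of future technologies. Ours applies although the technology never changes and the agents only have to verify a proposed program. The device of exchanging agents' characteristics across economies comes from that literature.

If the initial stock can eventually be expanded, a test is again available. The program's own prices and stocks must obey the law of demand between distant dates (Theorem 4). Without discounting and with four or more goods, this test cannot be replaced by date-independent rules of bounded memory (Theorem 5).

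Section 2 gives the definitions and two preliminary results. Section 3 states and explains the theorems. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Model

There are $n$ goods, a technology set $\Omega\subset\mathbf R^n_+\times\mathbf R^n_+$, a utility function $u:\mathbf R^n_+\to\mathbf R$ and a discount factor $0<\delta\le1$. A *plan* $(x,y)\in\Omega$ turns the input $x$ into the output $y$ one period later. We write $\gg$ for strict inequality in every coordinate, $\|\cdot\|$ for the sum norm, and $e$ for a vector of ones.

*Assumption 1:* $\Omega$ is closed and convex and contains $(0,0)$. If $(0,y)\in\Omega$, then $y=0$. If $(x,y)\in\Omega$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in\Omega$.

*Assumption 2:* There is $\beta_0$ such that $\|y\|\le\max\{\beta_0,\|x\|\}$ for all $(x,y)\in\Omega$.

*Assumption 3:* There is $(\hat x,\hat y)\in\Omega$ with $\hat y\gg\hat x$.

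*Assumption 4:* $u$ is continuous and concave, $u(0)=0$, and $u(c')>u(c)$ whenever $c'\gg c$.

Assumption 2 (boundedness) reflects limiting primary factors, and Assumption 3 is productivity. Joint production and choice of technique are allowed, and no smoothness is required. We put $\eta=\min_i(\hat y_i-\hat x_i)>0$.

### 2.2 Optimal and Competitive Programs

A *program* from $\tilde y\ge0$ is a sequence $\langle x(t),y(t),c(t)\rangle$ with $y(0)=\tilde y$ that satisfies the feasibility conditions $(x(t),y(t+1))\in\Omega$ and $c(t)=y(t)-x(t)\ge0$ for $t\ge0$. Along it, $\|y(t)\|\le\beta\equiv\max\{\beta_0,\|\tilde y\|\}$ and $0\le u(c(t))\le B\equiv\max_{\|c\|\le\beta}u(c)$. It is *optimal* if

$$\limsup_{T\to\infty}\sum_{t=0}^T\delta^t[u(c'(t))-u(c(t))]\le0$$

for every program $\langle x'(t),y'(t),c'(t)\rangle$ from $\tilde y$.

A *competitive program* is a program together with prices $p(t)\in\mathbf R^n_+$ such that, for $t\ge0$,

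$$\delta^tu(c(t))-p(t)c(t)\ge\delta^tu(c)-p(t)c\quad\text{for all }c\ge0,\tag{1}$$

$$p(t+1)y(t+1)-p(t)x(t)\ge p(t+1)y-p(t)x\quad\text{for all }(x,y)\in\Omega.\tag{2}$$

Its current-value prices are $q(t)=p(t)/\delta^t$. Its *surplus* at date $t$, the sum of consumer's surplus and profit, is

$$\sigma(t)=\delta^tu(c(t))+p(t+1)y(t+1)-p(t)y(t).$$

Adding (1) and (2) gives

$$\sigma(t)\ge\delta^tu(c)+p(t+1)y-p(t)(c+x)\quad\text{for all }c\ge0,\ (x,y)\in\Omega.\tag{3}$$

In particular $\sigma(t)\ge0$, and

$$\sigma(t)\ge\eta\|p(t+1)\|+p(t+1)\hat x-p(t)\hat x.\tag{4}$$

When $\delta=1$, a *golden-rule equilibrium* $(x^*,y^*,c^*,p^*)$ is a constant competitive program. The *value loss* of a consumption $c$ and a plan $(x,y)$ is

$$d(c,x,y)=u(c^*)-u(c)-p^*y+p^*(c+x)\ge0.$$

It vanishes exactly when $c$ and $(x,y)$ solve the problems in (1) and (2) at the constant prices $p^*$.

*Assumption 5 (made only when $\delta=1$):* There is a golden-rule equilibrium such that the only bounded feasible sequence, indexed by all integers, with $d(c(t),x(t),y(t+1))=0$ for all $t$ is the constant sequence $(x^*,y^*,c^*)$.

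This is a standard turnpike hypothesis (see McKenzie, 1986). It holds if $(x^*,y^*)$ is the only profit-maximizing plan at $p^*$. It also holds in the undiscounted model of Dasgupta and Mitra (1999a). Assumptions 1–5 are maintained from now on.

### 2.3 The Transversality Condition

A competitive program satisfies the *transversality condition* if

$$\lim_{t\to\infty}p(t)y(t)=0\ \text{ when }\delta<1,\qquad\sup_t\|p(t)\|<\infty\ \text{ when }\delta=1.\tag{5}$$

Call a stock $z$ *eventually expansible* if some program from $z$ reaches a stock $\gg z$ at some date.

**Lemma 1:** *If a competitive program violates (5), then $\|p(t)\|\to\infty$, and $p(t)[y(t)-z]\to\infty$ for every eventually expansible $z$.*

Put $u^\circ=0$ if $\delta<1$, and $u^\circ=u(c^*)$ if $\delta=1$. The *welfare* $\sum_{t\ge0}\delta^t[u(c(t))-u^\circ]$ of a program exists in $[-\infty,\infty)$, as we check in the appendix. Let $V(z)$ be its supremum over programs from $z$. The next lemma is the classical price characterization. We include a proof, by the methods of Gale (1967) and Weitzman (1973), to cover our exact assumptions.

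**Lemma 2:** *(i) A competitive program satisfying (5) is optimal, $V(y(t))$ is finite, and*

$$V(z)\le V(y(t))+q(t)[z-y(t)]\quad\text{for all }z\ge0,\ t\ge0.\tag{6}$$

*(ii) An optimal program from $\tilde y\gg0$ has competitive prices satisfying (5).*

### 2.4 Decentralization

Fix $n$ and $\delta$. An *economy* is a triple $(\Omega,u,\tilde y)$ that satisfies our assumptions and has $\tilde y\gg0$. For a competitive program, let $h(S,T)$ be the list of the vectors $(x(t),y(t),c(t),p(t))$ for $S\le t\le T$. We call $h(0,T)$ a *history*.

A *producer's rule* assigns "accept" or "reject" to each pair consisting of a technology and a history. A *consumer's rule* does the same for each pair consisting of a utility function and a history. No regularity is imposed on these functions. A pair of rules *decentralizes* a class of economies if, in every economy of the class:

a. a competitive program is optimal whenever both rules accept all its histories;

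b. every optimal program has competitive prices at which both rules accept all its histories.

Thus a nonoptimal competitive program must be rejected at a finite date by one of the two agents. Neither agent learns anything about the other's characteristics except through competitive prices and quantities.

A rule has *memory $L$* if its verdict depends on the history only through the list of its last $L+1$ entries (all entries, if there are fewer), and not on the date.

## 3 Decentralization of Optimal Programs

### 3.1 Surplus Net of Capital Gains

Let $\delta<1$. Think of generation $t$ as buying the stock $y(t)$, consuming $c(t)$, investing the rest, and selling $y(t+1)$ to its successor. Its gain, in current utility, is $\sigma(t)/\delta^t$. Part of this is the capital gain $\delta[q(t+1)-q(t)]y(t+1)$. The remainder is

$$R(t)=u(c(t))+\delta q(t)y(t+1)-q(t)y(t).\tag{7}$$

The competitive conditions make the total gain nonnegative, but they allow $R(t)$ to be negative. The following inequality is the key to the discounted case.

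**Proposition 1:** *Along every competitive program with $\delta<1$,*

$$\delta^tR(t)-\delta^{t+1}R(t+1)\ge(1-\delta)\sigma(t)\ge0\quad\text{for }t\ge0.\tag{8}$$

The reason is revealed preference. Since technology and utility are stationary, generation $t$ could have chosen the consumption and the plan of generation $t+1$. Rearranging the statement that this would have been no better gives (8). One consequence is that $R(t)$, once negative, stays negative.

### 3.2 The Discounted Case

The *participation condition* at date $t$ is

$$R(t)\ge0.\tag{9}$$

It says that generation $t$ would do at least as well as by staying out, even if current prices were to remain unchanged. It can also be written as

$$u(c(t))+\delta q(t)[y(t+1)-y(t)]\ge(1-\delta)q(t)y(t).$$

The left side is a discrete-time version of the net national product of Weitzman (1976). So (9) also says that net product covers the interest on the value of the stock.

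**Theorem 1:** *Let $\delta<1$.*

*(i) A competitive program satisfies the transversality condition if and only if it satisfies (9) at every date.*

*(ii) A program from $\tilde y\gg0$ is optimal if and only if it has competitive prices at which (9) holds at every date.*

The main point is sufficiency. If $R$ is never negative, (8) shows that the present value of all surplus is at most $R(0)/(1-\delta)$. In a productive economy, (4) then makes prices summable.

A consumer who was told the bound $B$ could instead check that $q(t)y(t)\le B/(1-\delta)$. When $u$ is unbounded, however, such a bound requires information about the technology. Under (9), the program supplies its own bound.

*Remark 1:* The proof that (9) implies optimality uses neither convexity nor concavity, and it uses Assumption 2 only to bound programs. It also allows exhaustible resources. Suppose, in place of Assumption 3, that some plan has $\hat y\ge\hat x$, and that each good $i$ has either $\hat y_i>\hat x_i$ or $y_i\le x_i$ for all $(x,y)\in\Omega$. The same proof shows that prices of goods of the first kind tend to zero. Stocks of the second kind never increase. Hence $0\le\delta^tR(t)\le o(1)-(1-\delta)p(t)y(t)$, which gives (5).

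Finitely many checks already give a quantitative guarantee, and by (8) only the last of them matters.

**Theorem 2:** *For each economy with $\delta<1$ there are $C>0$ and $0<\theta<1$ with the following property. Every competitive program from $\tilde y$ that satisfies (9) at a date $T$ has welfare at least $V(\tilde y)-C\theta^T$.*

A competitive program whose welfare loss is $\varepsilon$ is therefore rejected within $O(\log(1/\varepsilon))$ periods.

### 3.3 The Undiscounted Case

At $\delta=1$ the surplus drops out of (8), and the argument above gives nothing. Our main theorem shows that, with more than one good, no other rules can take the place of (9).

**Theorem 3:** *The class of all $n$-good economies with discount factor $\delta$ can be decentralized if and only if $\delta<1$ or $n=1$.*

The negative part rests on a construction. Consider a competitive program of $(\Omega,u,\tilde y)$ with $\delta=1$. Call $h(S,T)$ *ambiguous* if there are two *comparison economies*, $(\Omega,\bar u,y(S))$ and $(\bar\Omega,u,y(S))$, with the following property. Each has an optimal program whose competitive prices are unique and whose history through date $T-S$ is the list $h(S,T)$.

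**Proposition 2:** *Let $\delta=1$.*

*(i) For $n\ge2$, some economy has a nonoptimal competitive program all of whose histories are ambiguous.*

*(ii) For $n\ge4$ and each $L\ge0$, some economy has a nonoptimal competitive program for which $h(S,T)$ is ambiguous whenever $0\le T-S\le L$. This economy and all the comparison economies can be chosen with eventually expansible initial stocks.*

In part (i) there is a capital good that can be eaten and that also yields a flow of services. The stock starts slightly above its largest sustainable level and declines toward it. Less and less capital is eaten, and its price explodes.

The producer cannot object. For all he knows, the consumer will value services very highly as soon as they fall a little further. The consumer cannot object either. For all she knows, the technology can barely reproduce its capital, so that any capital eaten would take a very long time to replace.

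### 3.4 Eventually Expansible Initial Stocks

The example just described starts with more capital than can be sustained. If the initial stock is eventually expansible, the market data alone reveal a failure of (5). Define

$$D(s,t)=[q(t)-q(s)][y(t)-y(s)].\tag{10}$$

**Theorem 4:** *Let $0<\delta\le1$. For a competitive program from an eventually expansible stock, exactly one of the following holds.*

*(i) The transversality condition holds, the program is optimal, and $D(s,t)\le0$ for all $s,t$.*

*(ii) The transversality condition fails, and there is $N$ such that $D(s,t)>0$ whenever $t-s\ge N$.*

The inequality in (i) is the familiar consequence of (6). The test resembles that of Brock and Majumdar (1988), with the program's own past in place of the stationary optimum. Part (ii) combines Lemma 1 with the Lyapunov inequality of Cass and Shell (1976).

It follows that checking $D(s,t)\le0$ on any set of pairs of dates with unbounded differences $t-s$ decentralizes the economies with eventually expansible initial stocks. In the undiscounted case, long memory cannot in general be avoided by date-independent rules.

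**Theorem 5:** *Let $\delta=1$, $n\ge4$ and $L\ge0$. No pair of rules with memory $L$ decentralizes the class of $n$-good economies with eventually expansible initial stocks.*

The construction adds a second capital good that can be converted into the first. This makes the stocks eventually expansible. The new stock rises along with its price, but by so little that the decline of the first stock conceals the rise over any $L$ periods.

## 4 Conclusion

In stationary, bounded and productive growth models with discounting, responsibility for the transversality condition can be assigned to the current generation. It need only refuse a position that would be unprofitable without capital gains. Without discounting, and with at least two goods, no assignment of responsibility works for all such economies.

The negative results concern mechanisms whose only messages are competitive prices and quantities. They do not apply when agents exchange further information, such as the golden-rule equilibrium. We have not determined whether Theorem 5 extends to two or three goods, or to rules of bounded memory that may depend on the date.

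## Appendix

We use the following comparison repeatedly. Let $\langle x'(s),y'(s),c'(s)\rangle$ be a program from $z$. Inserting it into (3) from date $t$ onward and summing gives, for $T>t$,

$$\sum_{s=t}^{T-1}\delta^s[u(c'(s-t))-u(c(s))]\le p(t)[z-y(t)]+p(T)[y(T)-y'(T-t)].\tag{11}$$

**Proof of Lemma 1:** Put $a(t)=p(t)[y(t)-\hat x]$ and $\beta_1=\beta+\|\hat x\|$. Then $|a(t)|\le\beta_1\|p(t)\|$, and (4) gives

$$a(t+1)\ge a(t)+\eta\|p(t+1)\|-\delta^tB.\tag{12}$$

If $\delta<1$ and (5) fails, then $\sum\|p(t)\|=\infty$. So $a(t)\to\infty$ by (12).

If $\delta=1$, put $H=\beta_1(B+1)/\eta$. By (12), $|a(t+1)|\ge H$ implies $a(t+1)\ge a(t)+1$. By induction, $a(t)\ge\min\{a(0),-H\}$ for all $t$. If $a$ were also bounded above, (12) would bound the prices. So when (5) fails, $a(t)\ge H+B$ at some date. Then $a(t+1)\ge H$ by (12), hence $a(t+1)\ge a(t)+1$. Repeating this step gives $a(t)\to\infty$.

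In both cases $\|p(t)\|\to\infty$. Now let a program from $z$ have $y'(m)\ge z+\eta'e$ with $\eta'>0$. By (11),

$$p(t+m)[y(t+m)-z]\ge p(t)[y(t)-z]+\eta'\|p(t+m)\|-mB.$$

Thus $p(t)[y(t)-z]\to\infty$ along each residue class modulo $m$. $\square$

**Proof of Lemma 2:** We first record three facts for $\delta=1$. For any program,

$$\sum_{t<T}[u(c(t))-u(c^*)]=p^*[y(0)-y(T)]-\sum_{t<T}d(c(t),x(t),y(t+1)).$$

Call the program *good* if its value losses are summable.

First, a good program has $y(t)\to y^*$. Otherwise, shifting time and taking a diagonal subsequence gives a bounded two-sided feasible sequence with zero losses and $y(0)\ne y^*$, contrary to Assumption 5.

Second, welfare therefore exists. It is finite and at most $p^*[y(0)-y^*]$ for good programs, and it is $-\infty$ for the others.

Third, there is a good program from every $z\gg0$. To see this, scale $(\hat x,\hat y)$ down so that $\hat x\le z$. Choose $0<\rho<1$ with $\hat c\equiv\hat y-\rho\hat x-(1-\rho)x^*\ge0$, and put

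$$(x(t),y(t+1))=(1-\rho^t)(x^*,y^*)+\rho^t(\hat x,\hat y).$$

Then $c(t+1)=(1-\rho^t)c^*+\rho^t\hat c$, so $u(c(t+1))\ge(1-\rho^t)u(c^*)$, and welfare is finite.

For every $\delta\le1$, it follows that $V$ is concave, nondecreasing, never $+\infty$, and finite at strictly positive stocks. When $V(\tilde y)$ is finite, a program from $\tilde y$ is optimal exactly when its welfare is $V(\tilde y)$.

(i) If $\delta<1$, the last term of (11) has nonpositive limit superior. If $\delta=1$, taking the golden rule as the comparison program in (11) shows that the competitive program is good. The last term of (11) then tends to zero for every good comparison program. In either case, $V(z)$ is at most the welfare of the tail from date $t$, plus $q(t)[z-y(t)]$. Taking $z=y(t)$ shows that each tail attains $V(y(t))$. This gives optimality and (6).

(ii) For $c\ge0$ and $(x,y)\in\Omega$ we have $V(c+x)\ge u(c)-u^\circ+\delta V(y)$, with equality along the optimal program. Since $\tilde y\gg0$, some $q(0)\ge0$ satisfies (6) at date 0.

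Suppose $q(t)\ge0$ satisfies (6) at date $t$. Then $(c(t),x(t),y(t+1))$ maximizes $u(c)+\delta V(y)-q(t)(c+x)$. This gives (1). It also shows that $(x,y,z)=(x(t),y(t+1),y(t+1))$ maximizes $\delta V(z)-q(t)x$ over $(x,y)\in\Omega$ and $V(z)>-\infty$, subject to $y-z\ge0$.

Slater's condition holds at $(\hat x,\hat y,\hat y/2)$. The Kuhn–Tucker theorem therefore gives $q(t+1)\ge0$ such that

$$\delta V(z)-q(t)x+\delta q(t+1)(y-z)\le\delta V(y(t+1))-q(t)x(t)$$

for all $(x,y)\in\Omega$ and $z\ge0$. Taking $z=y(t+1)$ gives (2). Taking $(x,y)=(x(t),y(t+1))$ gives (6) at date $t+1$. This completes the induction.

Finally, $z=(\hat x+\hat y)/2\gg0$ is eventually expansible. By (6), $q(t)[y(t)-z]\le V(y(t))-V(z)$, which is bounded above. Lemma 1 now gives (5). $\square$

**Proof of Proposition 1:** In (3), take $c=c(t+1)$ and $(x,y)=(x(t+1),y(t+2))$, and multiply by $\delta$:

$$\delta\sigma(t)\ge\delta^{t+1}u(c(t+1))+\delta p(t+1)y(t+2)-\delta p(t)y(t+1).$$

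By (7), $\delta^tR(t)-\delta^{t+1}R(t+1)$ equals $\sigma(t)$ minus the right side of this inequality. $\square$

**Proof of Theorem 1:** Summing (4) and (8) gives, for $t<T$,

$$\eta\sum_{s=t+1}^T\|p(s)\|\le p(t)\hat x+\sum_{s=t}^{T-1}\sigma(s)\le p(t)\hat x+\frac{\delta^tR(t)-\delta^TR(T)}{1-\delta}.\tag{13}$$

If (9) always holds, (13) with $t=0$ shows that prices are summable. Since stocks are bounded, (5) follows.

Conversely, suppose (5) holds. Then

$$\sum_{s<T}\sigma(s)=\sum_{s<T}\delta^su(c(s))+p(T)y(T)-p(0)\tilde y\tag{14}$$

is bounded. By the first inequality in (13), prices are summable, so $\delta^tR(t)\to0$. This sequence is nonincreasing by (8), so it is nonnegative. This proves (i). Part (ii) follows from (i) and Lemma 2. $\square$

**Proof of Theorem 2:** All constants below depend only on the economy and $\delta$. Put $Q(t)=\sum_{s=t}^T(\|p(s)\|+\delta^s)$. We have $R(T)\ge0$ and $\delta^tR(t)\le\delta^tB+\beta\|p(t)\|$. So (13) yields a constant $M>0$ with

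$$Q(t+1)\le M(\|p(t)\|+\delta^t)=M[Q(t)-Q(t+1)]\quad\text{for }t<T.$$

With $\theta=M/(1+M)$, it follows that

$$Q(T)\le\theta^TQ(0)\le\theta^T(1+M)(1+\|p(0)\|).$$

Since surplus is nonnegative, (14) gives $p(0)\tilde y\le B/(1-\delta)+\beta\|p(T)\|$. As $\tilde y\gg0$, we obtain $Q(T)\le C_1\theta^T[1+Q(T)]$ for a constant $C_1$. Thus $Q(T)\le2C_1\theta^T$ whenever $C_1\theta^T\le1/2$.

By (11), the welfare loss is at most $\beta\|p(T)\|+\delta^TB/(1-\delta)$, which is at most a constant times $Q(T)$. For the finitely many remaining $T$, the loss is at most $B/(1-\delta)$, and we enlarge $C$ accordingly. $\square$

**Proof of Proposition 2:** We use $r$ capital goods and $r$ services, with $r=1$ for part (i) and $r=2$ for part (ii). Further goods are added in Step 7. Vectors are written as (services; capital). Statements about sector 2 are to be ignored when $r=1$.

*Step 1: The economy.* Let $\lambda_1=1/2$, $\lambda_2=1/8$ and

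$$f_i(k_i)=\min\{2k_i,\ 1+\lambda_i(k_i-1)\}.$$

The kinks are at $\kappa_1=1/3$ and $\kappa_2=7/15$. Write $f(k)=(f_i(k_i))_i$. Let $\Omega$ consist of the nonnegative pairs $((v_0;k),(v;\ell))$ with

$$v_i\le\min\{k_i,2\},\qquad\ell_r\le f_r(k_r),\qquad2\ell_1+\ell_r\le2f_1(k_1)+f_r(k_r).$$

Let

$$u(v;g)=\sum_i\Big[v_i+\frac{g_i}{1-\lambda_i}+2\sqrt{g_i}\Big].$$

Assumptions 1 and 4 are immediate. Assumption 2 holds because $\|y\|\le6+\|x\|/2$ on $\Omega$. Assumption 3 holds with the input $(0;e/4)$.

For $\kappa\le k\le2e$, call $\omega(k)=((0;k),(k;f(k)))$ a *standard plan*. Consider strictly positive prices $(\zeta;\pi)$ today and $(\zeta';\pi')$ tomorrow, with $\pi_1'<2\pi_r'$. Given $k$, profit is uniquely maximized by $v_0=0$, $v_i=\min\{k_i,2\}$ and $\ell=f(k)$. Maximizing over $k$ then shows the following.

(P) If also $\pi_i=\zeta_i'+\lambda_i\pi_i'$ for all $i$, the profit-maximizing plans are exactly the standard plans.

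Put $\pi_i^*=1/(1-\lambda_i)+\kappa_i^{-1/2}$, so that $\pi_1^*<2\pi_r^*$. The function $\min\{k_i,2\}+\pi_i^*[f_i(k_i)-k_i]$ has its unique maximum at $\kappa_i$. Thus $\omega(\kappa)$ is the only profit-maximizing plan at the constant prices $(e;\pi^*)$. These prices equal the gradient of $u$ at the associated stationary consumption $(\kappa;\kappa)$. So Assumption 5 holds.

*Step 2: The nonoptimal program.* Put $m_1=2^{-L-7}$ and $m_2=-8^{-L-4}$, taking $L=0$ in this definition when $r=1$. Choose $t_0$ with $\lambda_i^{t_0-1}\le|m_i|/4$ for each $i$. It is convenient to number the dates from $t_0$. Define

$$k_i(t)=1+m_i\lambda_i^t+\frac{\lambda_i^{2t+1}}{1-\lambda_i},\qquad g_i(t)=\lambda_i^{2t},\qquad\pi_i(t)=\frac1{1-\lambda_i}+\lambda_i^{-t}.$$

For $t\ge t_0-1$, the last term of $k_i(t)$ is at most $|m_i|\lambda_i^t/4$, and $1/2\le k_i(t)\le3/2$. Direct calculation gives

$$f(k(t))=k(t+1)+g(t+1),\qquad\pi_i(t)=1+\lambda_i\pi_i(t+1),\qquad\pi_1(t)<2\pi_r(t).$$

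For $t\ge t_0$, put

$$x(t)=(0;k(t)),\quad y(t)=(k(t-1);f(k(t-1))),\quad c(t)=(k(t-1);g(t)),\quad p(t)=(e;\pi(t)).$$

This program uses standard plans, so (2) holds by (P). Also $c(t)\gg0$ and $p(t)=\nabla u(c(t))$. Hence (1) holds, and no other prices satisfy it. These prices are unbounded, so the program is not optimal, by Lemma 2(ii).

*Step 3: Estimates.* Fix $t_0\le S\le T$, with $T-S\le L$ if $r=2$. There is no restriction on $T-S$ if $r=1$. Put

$$P=\pi(T),\qquad b_i=(1-\lambda_i)\lambda_i^{-T}.$$

Then $(1-\lambda_i)P_i=1+b_i$ and $P_i\le2\lambda_i^{-T}$. Let

$$\Delta_i(t)=k_i(t)-k_i(t+1)=(1-\lambda_i)m_i\lambda_i^t+(1+\lambda_i)\lambda_i^{2t+1}.$$

For $t\ge t_0-1$, the choice of $t_0$ gives

$$m_12^{-t-1}\le\Delta_1(t)\le m_12^{-t},\qquad-|m_2|8^{-t}\le\Delta_2(t)<0.$$

If $r=2$ and $t\ge S-1$, then $T-t\le L+1$, and therefore

$$8^T|\Delta_2(t)|\le|m_2|4^{L+1}2^{T-t}=(m_1/8)2^{T-t}\le2^T\Delta_1(t)/4.\tag{15}$$

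So for either value of $r$ we have $b\Delta(t)\ge2^T\Delta_1(t)/4>0$ for $t\ge S-1$. That is,

$$bk(t)\text{ is strictly decreasing for }t\ge S-1.\tag{16}$$

Next put $\xi=f(k(T-1))-f(k(T))$, so that $\xi_i=\lambda_i\Delta_i(T-1)$. For $S\le s<T$, sector 1 contributes at least $2^T\Delta_1(T-1)/4$ to $[P-\pi(s)]\xi$. Sector 2 contributes at least $-8^T|\Delta_2(T-1)|/8$. Using (15), and also $P\xi\le P_1\xi_1\le2m_1$, we get

$$\pi(s)\xi\le P\xi<1/2\quad\text{for }S\le s\le T.\tag{17}$$

*Step 4: Expansibility in $\Omega$ when $r=2$.* Put

$$k^+=\big(1+2m_1\lambda_1^{S-1},\ 1+\tfrac12m_2\lambda_2^{S-1}\big).$$

Then $k^+\gg k(S-1)$, so the output of $\omega(k^+)$ is $\gg y(S)$.

From the capital $(1,1)$ one can produce the capital $f(1,1)+(1/4,-1/2)=(5/4,1/2)$. After $S+L+3$ standard plans with no capital eaten, this becomes $k^+$. One more standard plan gives a stock $\gg y(S)$. By continuity, the same steps give a stock $\gg y(S)$ from any capital sufficiently close to $(1,1)$.

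Starting from $y(S)$, standard plans with no capital eaten make capital converge to $(1,1)$. Hence $y(S)$ is eventually expansible in $\Omega$. This includes the initial stock $y(t_0)$.

*Step 5: The same technology with other preferences.* By (16), there is a concave, continuously differentiable $\varphi$ with $\varphi(0)=0$, whose slope is 1 on $(-\infty,bk(T)]$ and 0 on $[bk(T-1),\infty)$. The function

$$\bar u(v;g)=u(v;g)+\varphi(bv)$$

satisfies Assumption 4.

Follow the quantities and prices of Step 2 on the dates $S,\dots,T$. At later dates, eat the capital $g(T)$ and set prices equal to $\bar p=(e+b;P)$. Use standard plans throughout. The capital inputs are then $\bar k(T)=k(T)$ and $\bar k(t+1)=f(\bar k(t))-g(T)$ for $t\ge T$.

Each $\bar k_i(t)$ converges monotonically to $k_i^\circ=1-g_i(T)/(1-\lambda_i)$, so it stays in $[1/2,3/2]$. Since $g(T)\ge g(t)$ for $t\ge T$, we also have $\bar k(t)\le k(t)$ for those dates.

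By (16), the services $v$ consumed satisfy $bv\ge bk(T-1)$ at the dates $S,\dots,T$, and $bv\le bk(T)$ afterwards. Thus at every date consumption is strictly positive and prices equal the gradient of $\bar u$. So (1) holds and determines the prices uniquely. Condition (2) follows from (P), because $P_i=1+b_i+\lambda_iP_i$.

Passing to the limit shows that $\omega(k^\circ)$ and $\bar p$ form a golden-rule equilibrium. A two-sided feasible sequence with zero value losses must use standard plans, by (P). It must also eat the capital $g(T)$ at every date, since $\bar u$ is separable and strictly concave in $g$. The deviation of its $i$-th capital input from $k_i^\circ$ is therefore multiplied by $\lambda_i$ in each period. Boundedness on the negative integers forces this deviation to be zero.

So Assumption 5 holds, and $(\Omega,\bar u,y(S))$ is an economy. The program just constructed has bounded prices, so it is optimal by Lemma 2(i).

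*Step 6: The same preferences with another technology.* Put $v^*=k(T)-(P\xi/r)e$, which is strictly positive by (17). Define

$$\omega^*=\big((0;k(T)),\ (v^*;f(k(T-1)))\big).$$

Take the convex hull of the following plans:

- $(0,0)$ and $\omega^*$;
- $\omega(k(t))$ for $S\le t<T$;
- if $r=2$, also $\omega(k^+)$ and $\omega^+=((0;k(S)),(0;k^+))$.

Let $\bar\Omega$ be this hull enlarged by free disposal. It is polyhedral, its outputs are bounded, and its nonzero generators have nonzero inputs. So Assumptions 1 and 2 hold. The output of $\omega^*$ exceeds its input by $(v^*;g(T))\gg0$, which gives Assumption 3. If $r=2$, using $\omega^+$ and then $\omega(k^+)$ shows that $y(S)$ is eventually expansible in $\bar\Omega$.

Follow Step 2 on the dates $S,\dots,T$. From date $T$ on, use the plan $\omega^*$ and keep prices at $p(T)$. Consumption after $T$ is $(v^*;g(T))\gg0$, where the gradient of $u$ is $p(T)$. So (1) holds and determines the prices uniquely. It remains to check (2) on the generators of $\bar\Omega$, and to verify Assumption 5.

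Consider first $\omega^+$, which has the same input as $\omega(k(S))$. We have $|k_i^+-f_i(k_i(S))|\le3|m_i|\lambda_i^{S-1}$. At output prices $(e;\pi)$ with $0\le\pi\le P$, the extra capital output of $\omega^+$ is therefore worth at most

$$6\sum_i|m_i|\lambda_i^{-L-1}=6\Big(\frac1{64}+\frac1{512}\Big)<1.$$

The services it gives up are worth $k_1(S)+k_2(S)\ge1$. So $\omega^+$ is strictly less profitable than $\omega(k(S))$ at all the prices in use.

At a date $S\le t<T$, the plan $\omega(k(t))$ maximizes profit over $\Omega$, which contains every generator other than $\omega^+$ and $\omega^*$. The profit of $\omega^*$ minus that of $\omega(k(T))\in\Omega$ is $\pi(t+1)\xi-P\xi$, which is nonpositive by (17). Thus (2) holds at these dates.

At the constant prices $p(T)$, a standard plan $\omega(k)$ earns

$$\sum_i(1-\lambda_i)P_i-bk.$$

The plan $\omega^*$ earns the same as $\omega(k(T))$, and this profit is positive because the output of $\omega^*$ exceeds its input. By (16) and $k^+\gg k(S-1)$, every other generator earns strictly less. Since $p(T)\gg0$, the plan $\omega^*$ is the unique profit maximizer in $\bar\Omega$.

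This proves (2) for $t\ge T$, and also Assumption 5. The program has bounded prices, so it is optimal in $(\bar\Omega,u,y(S))$. Together with Step 5, this shows that $h(S,T)$ is ambiguous.

*Step 7: More goods.* Give each additional good $j$ the independent technology $y_j\le2\sqrt{x_j}$, and add $c_j$ to every utility function. In all the competitive programs and golden-rule equilibria above, put $(x_j,y_j,c_j,p_j)=(1,2,1,1)$.

The input $x_j=1$ is the unique profit maximizer at this price, and $2\sqrt{x_j}\le2+x_j/2$. So the assumptions and the uniqueness of prices are preserved. If good $j$ is not consumed, its stock exceeds 2 at every later date, so eventual expansibility is preserved as well. $\square$

**Proof of Theorem 3:** *The case $\delta<1$.* Let the producer accept every history. Let the consumer reject $h(0,T)$ exactly when $T\ge1$ and $R(T-1)<0$. These rules decentralize the class by Theorem 1.

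*The case $\delta=1$, $n\ge2$.* Suppose a pair of rules decentralizes the class, and take any history of the program in Proposition 2(i). Prices are unique in the two comparison economies. Requirement (b) in $(\Omega,\bar u,\tilde y)$ therefore forces the producer with technology $\Omega$ to accept this history. Requirement (b) in $(\bar\Omega,u,\tilde y)$ forces the consumer with utility $u$ to accept it. So both accept every history of a nonoptimal program of $(\Omega,u,\tilde y)$, contrary to (a).

*The case $\delta=1$, $n=1$.* Competitive prices are positive, because $u$ is strictly increasing. Thus $(x^*,y^*)$ maximizes $y-x$ over $\Omega$. It is the only maximizer, since another would give a constant sequence violating Assumption 5. Hence $x^*$ and $c^*$ depend on $\Omega$ alone, and $c^*>0$ by Assumption 3. Let the consumer accept every history, and let the producer reject $h(0,T)$ exactly when $x(T)>x^*$ and $c(T)<c^*$.

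To check (a), take a nonoptimal competitive program. By Lemmas 1 and 2, $p(t)\to\infty$. Since (1) gives $p(t)c(t)\le B$, we have $c(t)\to0$. By (3),

$$p(t+1)[y(t+1)-y^*]\ge p(t)[y(t)-y^*]+u(c^*)-u(c(t)).$$

So eventually $y(t)>y^*$ and $c(t)<c^*$. Then $x(t)>x^*$, and the producer rejects.

To check (b), take an optimal program with prices satisfying (5), and suppose that $x(t)>x^*$ and $c(t)<c^*$. Condition (1), applied to this program and to the golden rule, gives $p(t)\ge p^*$. By (2),

$$p(t+1)[y(t+1)-y^*]\ge p(t)[x(t)-x^*]>0.$$

Uniqueness of the maximizer gives $y(t+1)-y^*<x(t)-x^*$. Hence $y(t+1)>y^*$ and $p(t+1)>p(t)\ge p^*$. But (6), applied to both programs, gives $[p(t+1)-p^*][y(t+1)-y^*]\le0$. This is a contradiction. $\square$

**Proof of Theorem 4:** Suppose (5) holds. The program is optimal by Lemma 2. Apply (6) at date $t$ with $z=y(s)$, and at date $s$ with $z=y(t)$. Adding gives $D(s,t)\le0$.

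Suppose (5) fails. By Lemma 1, $p(t)[y(t)-y(0)]\to\infty$. Since $\delta\le1$ and stocks are bounded, $D(0,t)\to\infty$. Choose $N$ with $D(0,t)>0$ for all $t\ge N$.

Inserting the choices of date $s$ into (3) at date $t$ gives

$$u(c(t))-u(c(s))+\delta q(t+1)[y(t+1)-y(s+1)]\ge q(t)[y(t)-y(s)].$$

Adding the same inequality with $s$ and $t$ exchanged yields $\delta D(s+1,t+1)\ge D(s,t)$. Therefore $\delta^sD(s,t)\ge D(0,t-s)>0$ whenever $t-s\ge N$. $\square$

**Proof of Theorem 5:** Suppose that rules with memory $L$ decentralize the class, and take the program of Proposition 2(ii). The verdicts on $h(0,T)$ depend only on the list $h(S,T)$, where $S=\max\{0,T-L\}$. This list is ambiguous, and both comparison economies belong to the class. As in the proof of Theorem 3, requirement (b) forces both agents to accept. This holds for every $T$, contrary to (a). $\square$
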